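# Learning Bayesian Networks with Structural Side Information: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the problem of learning a Bayesian network (BN) from conditional independence (CI) tests when its clique number is known to be at most $m$. Mokhtarian et al. (2022) proved that their recursive algorithm RSL solves this problem with $\mathcal O(n^2+n\Delta_{in}^{m+1})$ tests, where $n$ is the number of variables and $\Delta_{in}$ is the maximum in-degree. We give a short proof of this theorem, for the same algorithm and with the same bounds. The proof lists a Markov boundary in topological order and applies one observation about moral graphs to its initial segments. It needs no case analysis of blocked paths and no characterization of removable vertices. It also works under a weaker hypothesis, so that their second theorem, on diamond-free BNs, becomes the case $m=2$.

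## 1 Introduction

A Bayesian network (BN) encodes the conditional independences of a distribution in a directed acyclic graph (DAG). Constraint-based methods recover the DAG, up to Markov equivalence, from CI tests. They need exponentially many tests in the worst case, but side information can make the number polynomial.

Mokhtarian et al. (2022) designed the Recursive Structure Learning (RSL) algorithm for this setting. Their main theorem says that RSL is sound and complete when $\omega(\mathcal G)\le m$, and that it performs $\mathcal O(n^2\Delta_{in}^m)$ tests (see Table 1 for notation). The count is $\mathcal O(n^2+n\Delta_{in}^{m+1})$ when repeated checks are skipped. This paper makes the following contributions.

- We reprove that theorem, including both bounds, from textbook facts about d-separation (Theorem 1). The central step is Lemma 2, which replaces the inductive construction in the original proof by a direct argument of a few lines.
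- We identify a single condition that covers both bounded clique number and diamond-freeness. The diamond-free theorem then needs no separate analysis (Theorem 2).

| Symbol | Meaning |
|---|---|
| $n$ | Number of variables |
| $\Delta_{in}$, $\omega(\mathcal G)$ | Maximum in-degree of $\mathcal G$, clique number of its skeleton |
| $Pa(X)$, $N(X)$ | Parents and neighbors of $X$ |
| $Fa(X)$ | The *family* $Pa(X)\cup\{X\}$ |
| $An(\mathbf U)$ | $\mathbf U$ together with all its ancestors |
| $Mb(X)$, $B(X)$ | Markov boundary of $X$, and $Mb(X)\cup\{X\}$ |

*Table 1: Notation.*

**Related work:** Recursive learning by deleting *removable* vertices, those whose deletion preserves d-separation, comes from the MARVEL algorithm (Mokhtarian et al. 2021). So do the scan by boundary size and the idea of updating boundaries locally. RSL, its tests, and the amortized count behind its sharper bound are due to Mokhtarian et al. (2022). Their proof already peels a Markov boundary from its last vertex, and Lemma 2 is a non-inductive form of that idea. The later account of Mokhtarian et al. (2025) gives the same bounds and also treats the two kinds of side information separately. We are not aware of a substantially different analysis of RSL.

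Our nested families (Definition 1) restate the two conditions in Theorem 5 of Mokhtarian et al. (2021), a theorem we do not use. In hypergraph theory such a vertex is called a nest point (Brouwer and Kolen 1980). Deleting vertices from DAG models has also been studied as collapsibility (Kim and Kim 2006; Xie and Geng 2009). Proposition 1 uses the classical shortcut around a simplicial vertex, which Leonelli (2026) also applies in moral graphs of ancestral sets.

Franquesa Monés, Zhang, and Uhler (2026) give a different algorithm with $n^{\mathcal O(s)}$ tests, where $s$ is the size of the largest undirected clique of the essential graph. That bound does not imply the ones considered here, in which the exponent of $n$ is fixed.

## 2 Preliminaries

Let $\mathcal G$ be a DAG on a set $\mathbf V$ of random variables. It is a *perfect map* of their distribution $P_{\mathbf V}$ if its d-separations are exactly the conditional independences of $P_{\mathbf V}$. Cliques and connectivity in a DAG refer to its skeleton.

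For $\mathbf U\subseteq\mathbf V$, the *moral graph* $\mathcal M(\mathbf U)$ is the undirected graph on $An(\mathbf U)$ in which two vertices are joined when both belong to $Fa(W)$ for some $W\in An(\mathbf U)$. We call such vertices *linked*, and reserve *neighbors* for adjacency in $\mathcal G$. The *Markov boundary* $Mb(X)$ is a minimal subset of $\mathbf V\setminus\{X\}$ given which $X$ is independent of all the other variables. We use two standard facts.

**Fact 1** (Lauritzen et al. 1990). *For disjoint sets $\mathbf Y,\mathbf Z,\mathbf S$, the set $\mathbf S$ d-separates $\mathbf Y$ and $\mathbf Z$ if and only if every path from $\mathbf Y$ to $\mathbf Z$ in $\mathcal M(\mathbf Y\cup\mathbf Z\cup\mathbf S)$ meets $\mathbf S$.*

**Fact 2** (Pearl 1988). *In a perfect map, $Mb(X)$ is unique and consists of the parents of $X$, its children, and the other parents of its children. Equivalently, $B(X)$ is the union of the families that contain $X$.*

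It is convenient to index a test by all the variables it involves. For distinct $Y,Z\in\mathbf U$, write
$$Y\sim_{\mathbf U}Z\quad\text{if $Y$ and $Z$ are dependent given }\mathbf U\setminus\{Y,Z\}.$$

**Lemma 1.** *Suppose $\mathcal G$ is a perfect map of $P_{\mathbf V}$ and $Y,Z\in\mathbf U$ are distinct.*

*(a) If $Y$ and $Z$ are linked in $\mathcal M(\mathbf U)$, then $Y\sim_{\mathbf U}Z$.*

*(b) The converse holds if every vertex linked to $Y$ in $\mathcal M(\mathbf U)$ lies in $\mathbf U$.*

*(c) If $B(Y)\subseteq\mathbf U$, then $Y\sim_{\mathbf U}Z$ if and only if $Z\in Mb(Y)$.*

The proofs of all our statements are collected in Appendix A.

**Problem description:** We are given exact CI tests for a distribution with an unknown perfect map $\mathcal G$. An algorithm is *sound and complete* if it returns the skeleton of $\mathcal G$ and a separating set for every pair of non-neighbors. This output determines the v-structures, and hence the Markov equivalence class (Spirtes, Glymour, and Scheines 2000).

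## 3 Learning by recursive deletion

Algorithm 1 is RSL in our notation, with the recursion written as a loop.

> **Algorithm 1: RSL with parameter $m$** (Mokhtarian et al. 2022).
>
> Compute and store all Markov boundaries. While at least two vertices remain, perform the following round. Here $Mb$ and $B$ refer to the stored boundaries.
>
> 1. **FindRemovable.** Scan the remaining vertices in order of nondecreasing boundary size. Select the first $X$ that *passes* the check
> $$Y\sim_{B(X)\setminus\mathbf S}Z\quad\text{for all }\mathbf S\subseteq Mb(X)\text{ with }|\mathbf S|\le m-2\text{ and all distinct }Y,Z\in B(X)\setminus\mathbf S.\tag{1}$$
> 2. **FindNeighbors.** For each remaining $Y\notin B(X)$, record $Mb(X)$ as a separating set for $X$ and $Y$. For each $Y\in Mb(X)$, look for
> $$\mathbf S\subseteq Mb(X)\setminus\{Y\}\quad\text{with}\quad|\mathbf S|=m-1\quad\text{and}\quad X\not\sim_{B(X)\setminus\mathbf S}Y.\tag{2}$$
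> If there is one, record the separating set $Mb(X)\setminus(\mathbf S\cup\{Y\})$. Otherwise, output the edge $\{X,Y\}$.
> 3. **UpdateMb.** Delete $X$ from the remaining vertices and from their boundaries. If step 2 joined $X$ to all of $Mb(X)$, test each pair $Y,Z\in Mb(X)$ for independence given $Mb(Y)\setminus\{Z\}$. If they are independent, delete each from the boundary of the other.

Condition (1) merges the two lines of Equation (3) in the original paper, whose second line covers the pairs containing $X$. In step 2 we record the conditioning set of the successful test. The original pseudocode prints this set only in its form for $m=2$.

The initial boundaries can be found with $\binom n2$ tests, by Lemma 1(c) with $\mathbf U=\mathbf V$ (Pellet and Elisseeff 2008). In the implementation *with flags*, step 1 skips every vertex whose boundary has not changed since it last failed the check.

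The following property is what makes a round safe.

**Definition 1 (Nested).** A vertex $X$ is *nested* if the families that contain $X$ form a chain under inclusion.

**Proposition 1.** *Suppose $\mathcal G$ is a perfect map of $P_{\mathbf V}$ and $X$ is nested. Then the induced subgraph $\mathcal G-X$ is a perfect map of $P_{\mathbf V\setminus\{X\}}$.*

**Proposition 2.** *Suppose in addition that the stored boundaries are correct and that step 2 has found $N(X)$. Then step 3 produces the Markov boundaries of $P_{\mathbf V\setminus\{X\}}$.*

## 4 Learning BNs with bounded clique number

Fix a topological order of $\mathcal G$, with parents before children. The order is used only in the analysis. For a set $\mathbf A$, let $\mathbf A_{\le W}$ denote the initial segment formed by the vertices of $\mathbf A$ that do not come after $W$. The next lemma says what the check certifies in an arbitrary DAG.

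**Lemma 2.** *Suppose $\mathcal G$ is a perfect map of $P_{\mathbf V}$ and $X$ satisfies (1). Let $\mathbf B=B(X)$. If $W\in\mathbf B$ equals $X$ or comes after $X$, and at most $m-2$ vertices of $\mathbf B$ come after $W$, then*
$$Fa(W)=\mathbf B_{\le W}.$$

The side information enters only through the following condition.

**Definition 2 (Condition $C_m$).** For $m\ge2$, a DAG satisfies $C_m$ if, for every clique $\mathbf S$ of size $m-1$, the vertices that are parents of all of $\mathbf S$ induce a disjoint union of cliques.

Induced subgraphs inherit $C_m$. Moreover, $\omega(\mathcal G)\le m$ implies $C_m$, because two adjacent common parents would extend $\mathbf S$ to a clique of size $m+1$.

**Lemma 3.** *Suppose $\mathcal G$ is a perfect map of $P_{\mathbf V}$ satisfying $C_m$, and $X$ satisfies (1). Then $X$ is nested, and (2) has a solution for every $Y\in Mb(X)\setminus N(X)$.*

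**Theorem 1.** *Suppose $\mathcal G$ is a perfect map of $P_{\mathbf V}$, and either $\omega(\mathcal G)\le m$ or $\mathcal G$ satisfies $C_m$. Then RSL with parameter $m$ is sound and complete. After computing the initial boundaries, it performs at most $5n^2\Delta_{in}^m$ CI tests, and at most $5n\Delta_{in}^{m+1}$ with flags. In particular, the total with flags is $\mathcal O(n^2+n\Delta_{in}^{m+1})$.*

## 5 Learning diamond-free BNs

The diamonds of Mokhtarian et al. (2022) are the three DAGs formed by a path on three vertices, oriented in any way, together with a common child of those vertices. A DAG is *diamond-free* if none of them is an induced subgraph. Their algorithm $\mathrm{RSL}_D$ for this class is Algorithm 1 with $m=2$, except that (1) is tested only for pairs $Y,Z\in Mb(X)$.

**Theorem 2.** *Suppose $\mathcal G$ is a diamond-free perfect map of $P_{\mathbf V}$. Then $\mathrm{RSL}_D$ is sound and complete. After computing the initial boundaries, it performs at most $5n^2\Delta_{in}^2$ CI tests, and at most $5n\Delta_{in}^3$ with flags.*

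## 6 Discussion

**Comparison of the proofs:** Table 2 shows what has changed. The saving comes from ordering the whole boundary at the outset. An initial segment has no ancestor beyond its last vertex, and this is enough to apply Lemma 1(b). Each segment can therefore be handled without knowing anything about the vertices that follow it.

| Step | Mokhtarian et al. (2022) | Here |
|---|---|---|
| Meaning of the check | Inductive construction with three path-blocking arguments | Two uses of Lemma 1(b) |
| Separating the non-neighbors | A fourth path-blocking argument | One more use of Lemma 1(b) |
| Deleting a vertex | Imported characterization of removability | Proved directly |
| Size of the scanned boundaries | Imported bound for removable vertices | A childless vertex passes |
| Diamond-free case | Separate lemmas and a fifth path-blocking argument | Take $m=2$ |

*Table 2: Ingredients of the two proofs.*

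**Scope:** For $m\ge3$, condition $C_m$ also covers graphs outside both original classes. An example is the disjoint union of a diamond and an arbitrarily large complete DAG.

## 7 Conclusion

We gave one short analysis of RSL for both kinds of structural side information. The check forces the families containing the selected vertex to form a chain. That chain justifies both the deletion of the vertex and the update of the boundaries.

## Appendix A: Technical proofs

### A.1 Proofs of Section 2

**Proof of Lemma 1.** By Fact 1, $Y\sim_{\mathbf U}Z$ if and only if $\mathcal M(\mathbf U)$ has a path from $Y$ to $Z$ with no interior vertex in $\mathbf U$. A single edge is such a path, which gives (a). Under the hypothesis of (b), every longer path has its second vertex in $\mathbf U$, which gives (b).

If $B(Y)\subseteq\mathbf U$, then every $W$ with $Y\in Fa(W)$ lies in $\mathbf U$. By Fact 2, the vertices linked to $Y$ are then exactly those of $Mb(Y)$, so (c) follows from (a) and (b). ∎

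### A.2 Proofs of Section 3

Both proofs use the following two remarks. The families of $\mathcal G-X$ are the sets $Fa(W)\setminus\{X\}$ with $W\ne X$. Also, if $X$ is nested, then
$$Fa(X)\subsetneq Fa(W)\quad\text{for every child $W$ of $X$},\tag{3}$$
because both families contain $X$ and only the second contains $W$.

**Proof of Proposition 1.** Fix $\mathbf U\subseteq\mathbf V\setminus\{X\}$. Let $\mathcal M$ and $\mathcal M'$ denote $\mathcal M(\mathbf U)$ computed in $\mathcal G$ and in $\mathcal G-X$. By Fact 1, it suffices to show that they have the same separations among subsets of $\mathbf U$. If $X\notin An(\mathbf U)$, the two graphs are equal.

Otherwise $X$ has a child in $An(\mathbf U)$. Choose such a child $W$ with the largest family. By (3), a directed path through $X$ can skip $X$, so deleting $X$ removes no other vertex from $An(\mathbf U)$. Since $Fa(X)\subseteq Fa(W)$, no link between other vertices is lost either. Hence $\mathcal M'=\mathcal M-X$.

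As $X$ is nested, all vertices linked to $X$ lie in $Fa(W)$, so they are linked to each other. Every path through $X$ in $\mathcal M$ can therefore skip $X$, and the separations agree. ∎

**Proof of Proposition 2.** By Proposition 1 and Fact 2, both before and after the deletion, two vertices are in each other's boundary exactly when they share a family. So boundaries can only shrink, and a pair $Y,Z\ne X$ must be dropped only if $Fa(X)$ was its only common family. In that case $X$ has no child, by (3). Then $Y,Z\in Pa(X)=N(X)=Mb(X)$, and step 3 tests the pair.

As long as the stored boundaries contain the new true ones, Lemma 1(c) applied in $\mathcal G-X$ shows that each test decides membership correctly. Thus the containment persists, and exactly the right pairs are dropped. ∎

### A.3 Proofs of Section 4

**Proof of Lemma 2.** Let $\mathbf U=\mathbf B_{\le W}$. By (1) with $\mathbf S=\mathbf B\setminus\mathbf U$, we have $Y\sim_{\mathbf U}Z$ for all distinct $Y,Z\in\mathbf U$. No vertex of $An(\mathbf U)$ comes after $W$. Hence, in $\mathcal M(\mathbf U)$:

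- the vertices linked to $X$, which belong to $\mathbf B$ by Fact 2, all lie in $\mathbf U$;
- the vertices linked to $W$ are exactly its parents.

If $W\neq X$, Lemma 1(b) applied at $X$ shows that $X$ is linked to $W$, so $X$ is a parent of $W$. Thus $X\in Fa(W)$ whether or not $W=X$, and Fact 2 gives $Fa(W)\subseteq\mathbf B_{\le W}=\mathbf U$.

Lemma 1(b) now applies at $W$. It shows that every other vertex of $\mathbf U$ is linked to $W$, and hence is a parent of $W$. ∎

**Proof of Lemma 3.** Let $\mathbf B=B(X)$. If $X\in Fa(W)$, then $W\in\mathbf B$, and $W$ equals $X$ or comes after it.

*Case 1: at most $m-2$ vertices of $\mathbf B$ come after $X$.* Lemma 2 applies to $X$ and to every later vertex of $\mathbf B$. So the families containing $X$ are initial segments of $\mathbf B$, and they form a chain. Also, every earlier vertex of $\mathbf B$ is a parent of $X$ and every later one is a child, so $Mb(X)\setminus N(X)$ is empty.

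*Case 2: at least $m-1$ vertices of $\mathbf B$ come after $X$.* Let $\mathbf S$ consist of the last $m-1$ of them, and let $\mathbf R=\mathbf B\setminus\mathbf S$. By Lemma 2,
$$Fa(W)=\mathbf B_{\le W}\supseteq\mathbf R\qquad\text{for }W\in\mathbf S.\tag{4}$$
So $\mathbf S$ is a clique and $\mathbf R$ consists of common parents of $\mathbf S$. By $C_m$, the connected component $\mathbf K$ of $X$ in the subgraph induced by $\mathbf R$ is a clique. (If $\omega(\mathcal G)\le m$, then simply $\mathbf K=\{X\}$.)

If $W\in\mathbf R$ and $X\in Fa(W)$, then $Fa(W)$ is a connected subset of $\mathbf B_{\le W}\subseteq\mathbf R$ containing $X$, so it lies in $\mathbf K$. Since $\mathbf K$ is a clique,
$$Fa(W)=\mathbf K_{\le W}\subseteq\mathbf R\qquad\text{for }W\in\mathbf R\text{ with }X\in Fa(W).\tag{5}$$
The sets in (4) and (5) form a chain, so $X$ is nested.

Finally, $An(\mathbf R)$ is disjoint from $\mathbf S$, because $\mathbf S$ comes after $\mathbf R$. By (5), every vertex linked to $X$ in $\mathcal M(\mathbf R)$ therefore lies in $\mathbf K\subseteq\mathbf R$. Any $Y\in Mb(X)\setminus N(X)$ lies in $\mathbf R\setminus\mathbf K$, so Lemma 1(b) gives $X\not\sim_{\mathbf R}Y$. Thus $\mathbf S$ solves (2). ∎

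**Proof of Theorem 1.** Let $d=\Delta_{in}$. If $d=0$, all boundaries are empty, and the algorithm is correct with no further tests. This covers $m=1$. So assume that $d\ge1$, $m\ge2$, and $C_m$ holds.

*Soundness and completeness:* We show that at the start of each round, the subgraph induced by the remaining vertices is a perfect map of their distribution, and the stored boundaries are correct. This holds initially. Assume it for the current round and work in that subgraph, which inherits $C_m$.

A childless vertex $T$ has $B(T)=Fa(T)$. Every set $\mathbf U=B(T)\setminus\mathbf S$ in its check contains $T$, so the vertices of $\mathbf U$ are pairwise linked in $\mathcal M(\mathbf U)$. By Lemma 1(a), $T$ passes. Hence step 1 selects some vertex $X$, and every vertex it scans has a boundary of size at most $|Pa(T)|\le d$.

Every set recorded in step 2 is a separating set, by the definition of $Mb(X)$ or by the test just made. Neighbors cannot be separated, and by Lemma 3 every non-neighbor of $X$ receives a separating set. So step 2 is correct. By Lemma 3, $X$ is also nested, and Propositions 1 and 2 give the invariant for the next round.

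Each pair of vertices is handled when the first of the two is deleted. The recorded independences hold in $P_{\mathbf V}$, so the recorded sets also separate in the original graph.

*Complexity:* Since scanned boundaries have size at most $d$, one check of (1) takes at most
$$\binom{d+1}{2}\sum_{s=0}^{m-2}\binom ds\;\le\;d^2\sum_{s=0}^{m-2}\frac{d^s}{s!}\;\le\;3d^m$$
tests. In each round, step 2 takes at most $d\cdot d^{m-1}$ tests and step 3 takes at most $d^2\le d^m$. There are fewer than $n$ rounds, each with at most $n$ checks. The total is at most $3n^2d^m+2nd^m\le5n^2d^m$.

The outcome of a check depends only on the vertex, its boundary, and $P_{\mathbf V}$, so flags do not change which vertices are selected. With flags, a vertex is checked at most once for each boundary size, because boundaries only shrink. A check with an empty boundary needs no tests, so only the sizes $1,\dots,d$ contribute. The total is at most $3nd^{m+1}+2nd^m\le5nd^{m+1}$. ∎

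### A.4 Proofs of Section 5

**Proof of Theorem 2.** An undirected graph is a disjoint union of cliques exactly when it has no induced path on three vertices. So diamond-freeness is condition $C_2$.

For $m=2$, only $\mathbf S=\varnothing$ occurs in (1). The relations that $\mathrm{RSL}_D$ does not test are $X\sim_{B(X)}Y$ for $Y\in Mb(X)$, and these hold in every round by Lemma 1(c). Hence $\mathrm{RSL}_D$ makes the same decisions as RSL with $m=2$, using no more tests, and Theorem 1 applies. ∎
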